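# A Fluctuation Exponent Sublinear in the Dimension for a Two-Step Hierarchical Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

The limit of the two-step algorithm for hierarchical fixed point problems depends on the limiting ratio $\tau$ of its parameters. We ask how many times this limit can move by $\varepsilon$ as $\tau$ increases, and how many times the iterates can. In $\mathbb R^d$ both numbers are $O(\varepsilon^{-p})$, where $p=O(\sqrt d\log^{3/2}d)$ depends only on $d$. For the limits we assume that the hierarchical problem is solvable. For the iterates we assume that $\tau$ is finite and that the parameters are power-like, with viscosity weights decaying more slowly than $1/n$. Examples show that such an exponent must be at least of order $d^{1/3}/\log d$. The exact order is not determined.

## 1. Introduction and Preliminary Results

Regularization replaces one problem by a family of problems with unique solutions, and these solutions trace a curve. We study how complicated this curve can be for hierarchical fixed point problems, and what follows for the iterates.

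Let $C$ be a nonempty closed convex subset of $\mathbb R^d$. Let $T,S:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a contraction with coefficient $\rho\in[0,1)$. Denote by $\Omega$ the solution set of

$$x^*\in \mathrm{Fix}(T),\qquad \langle (I-S)x^*,x-x^*\rangle\ge0\quad\forall x\in\mathrm{Fix}(T).\tag{1.1}$$

Following the viscosity method [1, 2] and its hierarchical version due to Maingé and Moudafi [3], Cianciaruso, Marino, Muglia and Yao [4] introduced the algorithm

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ty_n,\qquad y_n=\beta_nSx_n+(1-\beta_n)x_n.\tag{1.2}$$

If $\beta_n/\alpha_n\to\tau\in[0,\infty)$ and the parameters are suitably regular, they prove convergence to the unique $\tilde x_\tau\in\mathrm{Fix}(T)$ with

$$\langle (I-f)\tilde x_\tau+\tau(I-S)\tilde x_\tau,\;x-\tilde x_\tau\rangle\ge0\quad\forall x\in\mathrm{Fix}(T).\tag{1.3}$$

The operator in (1.3) is $(1+\tau)(I-g_\tau)$, where $g_\tau=(f+\tau S)/(1+\tau)$ is a contraction with coefficient $(\rho+\tau)/(1+\tau)$.

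How many essentially different limits can (1.2) have, and how much can it oscillate on the way to one? For a family $(z_t)$ with totally ordered indices, let $\mathcal N_\varepsilon(z_t)$ be its number of *$\varepsilon$-fluctuations*. This is the supremum of all $N$ for which there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N,\qquad \|z_{t_i}-z_{s_i}\|\ge\varepsilon .$$

Bounds on this number are a standard substitute for rates of convergence [5]. No rate is obtained in [4]; see Remark 2.9 there.

For constant $f$, the classical argument for Browder's curve gives $O(\varepsilon^{-2})$ fluctuations of a bounded curve $(\tilde x_\tau)$; compare [6]. For viscosity methods with general contractions, Körnlein [7] and Kohlenbach and Pinto [8] obtain rates of metastability by recursions whose depth depends on the contraction coefficient. For the related problem of nested Galerkin approximations, power bounds on the increments are proved in [9–11], with exponents depending on the stability constants. These results are free of the dimension, but they deteriorate as monotonicity weakens. This matters for (1.2), because the coefficient of $g_\tau$ tends to one as $\tau\to\infty$, even for constant $f$.

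We therefore look for an exponent independent of $\rho$ and $\tau$. Counting by volume suggests that it is of order $d$. We show that it is much smaller. Suppose that $\Omega\neq\emptyset$ in the case of the limits, and that hypotheses (A1)–(A3) below hold in the case of the iterates. In either case let $p_d$ be the infimum of the exponents $p$ such that $\mathcal N_\varepsilon=O(\varepsilon^{-p})$ for all data in $\mathbb R^d$. We prove, with absolute constants $c,K>0$, that

$$c\,\frac{d^{1/3}}{\log d}\le p_d\le K\sqrt d\,\log^{3/2}d,\qquad d\ge5.\tag{1.4}$$

Both bounds come from a reduction to low-rank matrices with a triangular sign pattern. For entrywise approximation of the $N\times N$ triangular matrix with fixed accuracy, rank bounds of orders $\log^2N$ and $\log^3N$ appear in [12]. Our examples start from the construction behind the second of these. The first does not suffice for our upper bound, because our entries can be arbitrarily close to zero.

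Our main matrix estimate, Theorem 2.2, handles this difficulty. It uses the Hilbert matrix as in [13]. Passing to large submatrices in order to lower the rank is an idea from work on the log-rank conjecture [14–16]. The self-similar construction in Proposition 2.7 is related to the vertical curves in the Heisenberg group studied in [17].

For a matrix $X$ with singular values $\sigma_l$, write $\|X\|_1=\sum\sigma_l$ and $\phi_s(X)=\sum\sigma_l^s$.

**Lemma 1.1** (see [18, 19]). *Let $0<s\le1$.*

(a) *The matrix with entries $1/(j-i)$ off the diagonal and zeros on it has operator norm at most $\pi$.*

(b) *$\phi_s(X+Y)\le\phi_s(X)+\phi_s(Y)$.*

(c) *If $X$ and $W$ are square, then $\phi_s\begin{pmatrix}X&0\\ Z&W\end{pmatrix}\ge\phi_s(X)+\phi_s(W)$.*

Parts (a) and (b) are the inequalities of Hilbert and Rotfel'd. For (c), make $X$ and $W$ diagonal by singular value decompositions. Then apply Weyl's inequality $\sum|\lambda_l|^s\le\sum\sigma_l^s$ to the eigenvalues $\lambda_l$ of the resulting triangular matrix.

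**Lemma 1.2** (see [20]). *Given $m\ge2$ unit vectors and $0<\epsilon<1$, there is a linear map into a Euclidean space of dimension $O(\epsilon^{-2}\log m)$ that changes their inner products by at most $\epsilon$.*

**Lemma 1.3** (see [21]). *A nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 1.4.** *A matrix of rank at most $r$ with entries in $[-1,1]$ can be written as $M_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in[-1,1]^r$.*

*Proof.* Among the bases of the row space formed by rows of $M$, take one of maximal volume. By Cramer's rule, every row has coordinates in $[-1,1]$ in this basis. □

**Lemma 1.5.** *Let $A$ be a monotone, possibly multivalued, operator and let $G$ be a monotone mapping. If $\alpha>\alpha'\ge0$, $-\alpha Gx\in Ax$ and $-\alpha'Gx'\in Ax'$, then $\langle Gx,x'-x\rangle\ge0$.*

*Proof.* We have $0\le\langle\alpha Gx-\alpha'Gx',x'-x\rangle\le(\alpha-\alpha')\langle Gx,x'-x\rangle$. □

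## 2. Fluctuations of the Two-Step Iterative Algorithm

For the iterates we assume that $(\alpha_n)\subset(0,1]$ and $(\beta_n)\subset[0,1]$ satisfy the following, for some $\tau\in[0,\infty)$, $\eta\in(0,1/2]$ and $K_0\ge1$:

(A1) $(\alpha_n)$ is nonincreasing and $K_0^{-1}n^{\eta-1}\le\alpha_n\le K_0n^{-\eta}$;

(A2) $|\beta_n/\alpha_n-\tau|\le K_0n^{-\eta}$;

(A3) $|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\le K_0\alpha_n/n$.

These hold for $\alpha_n=n^{-\xi}$ and $\beta_n=\min\{1,bn^{-\gamma}\}$ whenever $0<\xi<1$, $\gamma\ge\xi$ and $b\ge0$.

Call an $N\times N$ matrix $M$ a *ladder with margin* $\delta\in(0,1]$ if

$$\delta\le M_{ij}\le1\quad(i\le j),\qquad -1\le M_{ij}\le-\delta\quad(i>j).$$

Let $\kappa(r)$ be the least number such that every ladder of rank at most $r$ satisfies

$$N\le(er/\delta)^{\kappa(r)}.\tag{2.1}$$

The vectors $a_i$ of Lemma 1.4 are $2\delta/r$-separated in the maximum norm. Hence $N\le(1+r/\delta)^r$, and $\kappa(r)\le r$. This is the volume bound. The ladders $M_{ij}=(j-i+\frac12)/N$ show that $\kappa(r)\ge1$ for $r\ge2$.

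If $P,Q$ are probability vectors on sets of rows and columns, write $M[P,Q]$ for the matrix $(\sqrt{P_i}\,M_{ij}\sqrt{Q_j})$.

**Proposition 2.1.** *Let $(M_{ij})_{i\in U,j\in V}$ be a matrix of rank at most $r$ with nonnegative entries of mean at most $\mu$, where $\mu>0$. Let $k\ge1$. There are $A\subset U$ and $B\subset V$ with*

$$|A|\ge\tfrac14e^{-2k}|U|,\qquad |B|\ge\tfrac14e^{-2k}|V|,$$

*such that $\|M[P',Q']\|_1\le\mu(8+4r/k)$ for all probability vectors $P'$ on $A$ and $Q'$ on $B$.*

*Proof.* Put $\lambda=\mu/k$. Let $D(P)=\sum_iP_i\log(|U|P_i)\ge0$, and define $D(Q)$ likewise on $V$. Choose probability vectors $P,Q$ minimizing

$$\sum_{i,j}P_iM_{ij}Q_j+\lambda D(P)+\lambda D(Q).\tag{2.2}$$

Set $a_i=\sum_jM_{ij}Q_j$, $b_j=\sum_iP_iM_{ij}$ and $m=\sum_iP_ia_i$. All three terms of (2.2) are nonnegative, so comparison with the uniform vectors gives

$$m\le\mu,\qquad D(P)\le k,\qquad D(Q)\le k.$$

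Minimality in each variable shows that $P_i$ is proportional to $e^{-a_i/\lambda}$ and $Q_j$ to $e^{-b_j/\lambda}$. In particular, all entries of $P$ and $Q$ are positive.

Let $\varphi,\psi$ have mean zero and variance one under $P,Q$, respectively. Along the path $P_i(1+t\varphi_i)$, $Q_j(1\pm t\psi_j)$, the second derivative of (2.2) at $t=0$ is nonnegative. This says that

$$\Big|\sum_{i,j}P_i\varphi_iM_{ij}\psi_jQ_j\Big|\le\lambda.$$

So, for $M^0_{ij}=M_{ij}-a_i-b_j+m$, the matrix $M^0[P,Q]$ has operator norm at most $\lambda$. Its rank is at most $r$, since $M^0$ is obtained by multiplying $M$ on both sides by centering matrices. A singular value decomposition gives

$$M^0_{ij}=\langle u_i,v_j\rangle,\qquad \sum_iP_i\|u_i\|^2=\sum_jQ_j\|v_j\|^2\le\lambda r .$$

Let $A=\{i:a_i\le4\mu,\ \|u_i\|^2\le4\lambda r\}$, and define $B$ in the same way from $b_j,v_j$. By Markov's inequality, $P(A),Q(B)\ge\frac12$. The log-sum inequality gives

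$$k\ge D(P)\ge P(A)\log(|U|/|A|)-\log2 .$$

This proves the size bound for $A$, and the proof for $B$ is the same.

Finally, write $M_{ij}=\langle u_i,v_j\rangle+a_i+(b_j-m)$. The three terms contribute at most $4\lambda r$, $4\mu$ and $4\mu$ to $\|M[P',Q']\|_1$. □

**Theorem 2.2.** *There are absolute constants $c,K>0$ such that, for all $r\ge2$,*

$$c\,\frac{r^{1/3}}{\log r}\le\kappa(r)\le K\sqrt r\,\log^{3/2}r.\tag{2.3}$$

*Proof.* Let $M$ be an $N\times N$ ladder with rank at most $r$ and margin $\delta$. Put $\zeta=1/(2+\log r)$ and $s=1-\zeta$. For nonempty $E\subset\{1,\dots,N\}$, define

$$\Phi(E)=\max\{\phi_s(M[P,Q]):P,Q\text{ are probability vectors on }E\}.$$

Point masses give $\Phi(E)\ge\delta$. Every $M[P,Q]$ has Hilbert–Schmidt norm at most one, so $\Phi(E)\le r$. Since $1/\zeta\le2r$, we can choose an integer $k=O(\sqrt{r/\zeta})$ with

$$b:=\frac{4\pi}{k}\Big(8+\frac{4r}k\Big)\le\frac{\zeta}{400}.$$

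We claim that every $E$ with $|E|\ge2^k$ has a subset $E'$ such that

$$|E'|\ge e^{-5k}|E|,\qquad\Phi(E')\le(1-2\zeta/5)\,\Phi(E).\tag{2.4}$$

*Step 1: a block with small mean.* Let $n$ be the largest power of two not exceeding $|E|$. Choose $n$ elements of $E$ and renumber them $1,\dots,n$ in increasing order. Put $\Gamma=\Phi(E)^{1/s}$. Taking uniform $P,Q$ and using $s\le1$, we see that the corresponding principal submatrix has trace norm at most $n\Gamma$. By the sign pattern and Lemma 1.1(a),

$$\sum_{i<j}\frac{M_{ij}}{j-i}\le\sum_{i\ne j}\frac{M_{ij}}{j-i}\le\pi n\Gamma.\tag{2.5}$$

Bisect $\{1,\dots,n\}$ repeatedly. At level $l\in\{1,\dots,k\}$ there are $2^{l-1}$ pairs $U<V$ of sibling intervals, each of length $n2^{-l}$. All the rectangles $U\times V$ are disjoint. Each contributes at least $n2^{-l-1}$ times its mean entry to the left side of (2.5). These weights sum to $kn/4$. Hence one rectangle has mean at most $4\pi\Gamma/k$, and its sides have length at least $2^{-k-1}|E|$.

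*Step 2: a block with small trace norm.* The entries of this rectangle are positive. Proposition 2.1 gives disjoint sets $A,B\subset E$, each of size at least $2^{-k-3}e^{-2k}|E|\ge e^{-5k}|E|$, such that

$$\|M[P',Q']\|_1\le b\,\Gamma\quad\text{for all }P'\text{ on }A\text{ and }Q'\text{ on }B.\tag{2.6}$$

*Step 3: decrease of $\Phi$.* Let $(P_1,Q_1)$ attain $\Phi(A)$ and let $(P_2,Q_2)$ attain $\Phi(B)$. With $P=(P_1+P_2)/2$ and $Q=(Q_1+Q_2)/2$, we have

$$2M[P,Q]=\begin{pmatrix}M[P_1,Q_1]&Y\\ M[P_2,Q_1]&M[P_2,Q_2]\end{pmatrix},\qquad Y=M[P_1,Q_2].$$

By Hölder's inequality and (2.6), $\phi_s(Y)\le r^{\zeta}\|Y\|_1^s\le e\,b^s\Phi(E)$. Parts (b) and (c) of Lemma 1.1 now give

$$\Phi(A)+\Phi(B)\le(2^s+e\,b^s)\,\Phi(E).$$

Since $\zeta\le\frac12$, we have $2^{s-1}\le1-\zeta/2$ and $\frac e2b^s\le\frac e{40}\zeta^{-\zeta}\zeta\le\zeta/10$. So $A$ or $B$ satisfies (2.4).

Start from $\{1,\dots,N\}$ and apply (2.4) until fewer than $2^k$ elements remain. Because $\delta\le\Phi\le r$, the number $m$ of steps is at most $\frac5{2\zeta}\log(r/\delta)$. Therefore

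$$\log N\le5km+k\le\frac{13k}{\zeta}\log\frac{er}{\delta},$$

which proves the upper bound.

The lower bound is the standard dimension reduction of the triangular matrix (compare [12]). Take orthonormal vectors $e_w$ indexed by the nonempty binary words of length at most $n$. Define $Je_{w0}=e_{w1}$ and $Je_{w1}=-e_{w0}$, where $w$ may be empty. For $i\in\{0,1\}^n$, read as a binary number, put

$$v_i=n^{-1/2}\sum_{l=1}^ne_{i_1\dots i_l}.$$

Only the first position at which $i$ and $j$ differ contributes to $\langle Jv_i,v_j\rangle$, so $n\langle Jv_i,v_j\rangle=\operatorname{sgn}(j-i)$. Let $\Pi$ be given by Lemma 1.2 for the vectors $v_i,Jv_i$, with $\epsilon=1/(4n)$. Then

$$M_{ij}=\tfrac n2\langle\Pi Jv_i,\Pi v_j\rangle+\tfrac14$$

is a ladder of size $2^n$, margin $1/8$ and rank $O(n^3)$. Taking $n$ of order $r^{1/3}$ proves the lower bound for large $r$. For the remaining $r$, use $\kappa(r)\ge1$. □

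We now pass from matrices to regularized solutions.

**Proposition 2.3.** *Let $g:C\to C$ be a contraction with coefficient $\varrho$, and put $F=I-g$. Let $(z_t)\subset C$ and $q\in C$ satisfy*

$$\langle Fz_s,z_t-z_s\rangle\ge0\quad(s<t),\qquad\langle Fz_s,q-z_s\rangle\ge0\quad\text{for all }s.\tag{2.7}$$

*Then, with $R=\|Fq\|/(1-\varrho)$,*

$$\mathcal N_\varepsilon(z_t)\le\left(\frac{100(d+1)R^2}{(1-\varrho)\varepsilon^2}\right)^{\kappa(d+1)}.\tag{2.8}$$

*Proof.* The map $F$ is $(1-\varrho)$-strongly monotone and $(1+\varrho)$-Lipschitz. So (2.7) gives $\|z_t-q\|\le R$ and $\|Fz_t\|\le2R$. It also gives

$$\langle Fz_s,z_t-z_s\rangle\le-(1-\varrho)\|z_t-z_s\|^2\qquad(t\le s).\tag{2.9}$$

Consider $N\ge1$ fluctuations $(s_i,t_i)$, so that $\varepsilon\le2R$. Define affine functions

$$\ell_i(x)=\langle Fz_{s_i},x-z_{s_i}\rangle+\langle Fz_{t_i},x-z_{t_i}\rangle.$$

Then $|\ell_i(z_t)|\le8R^2$. If $j\ge i$, (2.7) gives $\ell_i(z_{t_j})\ge0$. If $j<i$, (2.9) gives

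$$\ell_i(z_{t_j})\le-(1-\varrho)\big(\|z_{t_j}-z_{s_i}\|^2+\|z_{t_j}-z_{t_i}\|^2\big)\le-\tfrac12(1-\varrho)\varepsilon^2 .$$

Hence

$$M_{ij}=\frac{\ell_i(z_{t_j})+(1-\varrho)\varepsilon^2/4}{9R^2}$$

is a ladder of rank at most $d+1$ with margin $(1-\varrho)\varepsilon^2/(36R^2)$. Apply (2.1) and $36e<100$. □

**Theorem 2.4.** *Suppose that $\Omega\ne\emptyset$. Let $q\in\Omega$ and $R=\|q-f(q)\|/(1-\rho)$. Then the curve $(\tilde x_\tau)_{\tau\ge0}$ satisfies*

$$\mathcal N_\varepsilon(\tilde x_\tau)\le\left(\frac{100(d+1)R^2}{(1-\rho)\varepsilon^2}\right)^{\kappa(d+1)}.$$

*In particular, the set of limits $\{\tilde x_\tau:\tau\ge0\}$ has upper box dimension at most $2\kappa(d+1)$.*

*Proof.* Let $A$ be the sum of $I-S$ and the normal cone of $\mathrm{Fix}(T)$. Then $0\in Aq$, and for $\tau>0$, (1.3) reads $-\tau^{-1}(I-f)\tilde x_\tau\in A\tilde x_\tau$. Lemma 1.5 gives (2.7) with $g=f$ for positive indices. For the index $0$, (2.7) follows directly from (1.3). So Proposition 2.3 applies. For the last assertion, note that $m$ points of the curve at mutual distances at least $\varepsilon$ produce $m-1$ fluctuations. □

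To treat the iterates, let $c_n\in C$ be the solution of

$$(I-T)c_n+(1+\tau)\alpha_n(I-g_\tau)c_n=0.\tag{2.10}$$

It is the unique fixed point of the contraction $(T+(1+\tau)\alpha_ng_\tau)/(1+(1+\tau)\alpha_n)$.

**Proposition 2.5.** *Assume (A1)–(A3). Let $q\in\mathrm{Fix}(T)$ and $D\ge\|x_1-q\|+\|q-f(q)\|+\|q-Sq\|$. Then*

$$\|x_{n+1}-x_n\|\le K_1/n,\qquad\|x_n-c_n\|\le K_1n^{-\eta},$$

*where $K_1$ depends only on $\rho,\tau,\eta,K_0$ and $D$.*

*Proof.* All constants below depend only on these five quantities. We first argue as in [4, Propositions 2.1 and 2.2]. Since $\beta_n\le(\tau+K_0)\alpha_n$,

$$\|x_{n+1}-q\|\le(1-(1-\rho)\alpha_n)\|x_n-q\|+(1+\tau+K_0)D\alpha_n.$$

So $x_n$, $y_n$ and their images under $f,S,T$ stay within a bounded distance of $q$. Put $v_n=\|x_{n+1}-x_n\|$. Subtracting consecutive steps of (1.2) gives

$$v_{n+1}\le(1-(1-\rho)\alpha_{n+1})v_n+O(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|).$$

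By (A3), for large $n$ this implies $v_{n+1}\le(1-a\alpha_n)v_n+L\alpha_n/n$, with $a=(1-\rho)/2$ and a constant $L$. By (A1), $an\alpha_n\ge2$ for large $n$. From then on, the inequality $v_n\le L'/n$ passes from $n$ to $n+1$ whenever $L'\ge2L/a$. Hence $v_n=O(1/n)$.

It follows that $x_n-y_n$ and $x_n-Ty_n$ are $O(\alpha_n)$. By (1.2),

$$(I-T)y_n=(x_n-x_{n+1})-\beta_n(I-S)x_n-\alpha_n(I-f)x_n+\alpha_n(x_n-Ty_n).$$

Therefore

$$(I-T)y_n+(1+\tau)\alpha_n(I-g_\tau)y_n=O\big(n^{-1}+\alpha_n^2+|\beta_n-\tau\alpha_n|\big)=O(\alpha_nn^{-\eta}).$$

The operator on the left vanishes at $c_n$ and is $(1-\rho)\alpha_n$-strongly monotone. So $\|y_n-c_n\|=O(n^{-\eta})$, and the same bound holds for $\|x_n-c_n\|$. □

**Theorem 2.6.** *Assume (A1)–(A3), and let $D$ be as in Proposition 2.5. Then*

$$\mathcal N_\varepsilon(x_n)\le K_2\,\varepsilon^{-2\kappa(d+1)},\qquad0<\varepsilon\le1,$$

*where $K_2$ depends only on $d,\rho,\tau,\eta,K_0$ and $D$.*

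*Proof.* Since $(\alpha_n)$ is nonincreasing, Lemma 1.5 with $A=I-T$ shows that $(c_n)$ and $q$ satisfy (2.7) for $g=g_\tau$. Thus $\mathcal N_{\varepsilon/2}(c_n)=O(\varepsilon^{-2\kappa(d+1)})$.

Put $n_0=\lceil(4K_1/\varepsilon)^{1/\eta}\rceil$. An $\varepsilon$-fluctuation of $(x_n)$ starting at or after $n_0$ is an $\varepsilon/2$-fluctuation of $(c_n)$. At most one fluctuation straddles $n_0$. The number ending by $n_0$ is at most

$$\varepsilon^{-1}\sum_{n<n_0}K_1/n=O(\varepsilon^{-1}\log(e/\varepsilon)).$$

Since $\kappa(d+1)\ge1$, the result follows. □

We now reverse the reduction and turn a ladder into a hierarchical problem.

**Proposition 2.7.** *Suppose there is a ladder of size $N\ge2$, rank at most $r$ and margin $\delta$. Let $d\ge2r+1$ and $\theta=\delta/(10r)$. Then there are an affine contraction $g$ of $\mathbb R^d$ and a bounded family of distinct points $z_1,z_2,\dots,z_\infty$ such that:*

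(i) *$b_k:=\inf_{k<l\le\infty}\langle(I-g)z_k,z_l-z_k\rangle>0$ for every finite $k$;*

(ii) *the sequence $(z_k)$ splits into consecutive blocks, the $j$th consisting of $N^{j^2}$ points at mutual distances at least $7\theta^{j^2+j}$.*

*Proof.* Factor the ladder as $M_{ij}=\langle a_i,a_j'\rangle$ by Lemma 1.4. Put $w_i=(a_i,a_i')/\sqrt{2r}$ and $J(a,a')=(-a',a)$. Adding zero coordinates, we regard $w_i$ as vectors of $\mathbb R^{d-1}$ and $J$ as a skew-symmetric operator on it. Then

$$\|J\|\le1,\qquad\|w_i\|\le1,\qquad\langle Jw_i,w_j\rangle=\frac{M_{ij}-M_{ji}}{2r}\ge10\theta\quad(i<j).$$

In particular, $\|w_i-w_j\|\ge10\theta$ for $i\ne j$.

For an infinite word $\omega=(\omega_0,\omega_1,\dots)$ in the letters $1,\dots,N$, put

$$X_\omega=\sum_{k\ge0}\theta^kw_{\omega_k},\qquad h_\omega=-\sum_{0\le k<l}\theta^{k+l}\langle Jw_{\omega_k},w_{\omega_l}\rangle.$$

Then $\|X_\omega\|\le10/9$ and $|h_\omega|\le\theta/(1-\theta)^2$. Define

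$$t(\omega,\omega')=h_{\omega'}-h_\omega+\langle JX_\omega,X_{\omega'}\rangle.$$

Prefixing the letter $i$ to a word sends $(X,h)$ to $(w_i+\theta X,\ \theta^2h-\theta\langle Jw_i,X\rangle)$. By skew-symmetry, prefixing the same letter to two words multiplies $t$ by $\theta^2$. If the first letters are $i<j$, then $t$ differs from $\langle Jw_i,w_j\rangle$ by at most $4\theta/(1-\theta)^2\le5\theta$.

Consequently, if $\omega<\omega'$ lexicographically and the words first differ at position $k$, then

$$5\theta^{2k+1}\le t(\omega,\omega')\le2\theta^{2k},\qquad7\theta^{k+1}\le\|X_{\omega'}-X_\omega\|\le3\theta^k,\qquad|h_{\omega'}-h_\omega|\le6\theta^k.\tag{2.11}$$

The last bound follows from the other two, since $\langle JX_\omega,X_{\omega'}\rangle=\langle JX_\omega,X_{\omega'}-X_\omega\rangle$.

Let $\lambda=\theta/32$, and define $z_\omega=(X_\omega,y_\omega)\in\mathbb R^d$ by

$$y_\omega=\lambda^{-1}\Big(\sqrt{1+2\lambda h_\omega-\lambda^2\|X_\omega\|^2}-1\Big).$$

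Thus $y_\omega+\frac\lambda2\|z_\omega\|^2=h_\omega$. On the region $\|X\|\le2$, $|h|\le1$, the function defining $y$ has $|\partial_hy|\le2$ and $\|\nabla_Xy\|\le1$. So (2.11) gives $\|z_{\omega'}-z_\omega\|\le16\theta^k$.

Put $G(X,y)=(\lambda X+JX,\ \lambda y+1)$. Expanding the inner product, we obtain

$$\langle Gz_\omega,z_{\omega'}-z_\omega\rangle=t(\omega,\omega')-\frac\lambda2\|z_{\omega'}-z_\omega\|^2\ge\theta^{2k+1}.\tag{2.12}$$

The map $g=I-\lambda G$ is a contraction, because the squared norm of its linear part is at most $(1-\lambda^2)^2+\lambda^2<1$.

The $j$th block comes from the words consisting of $j-1$ letters $N$, one letter $1$, then $j^2$ arbitrary letters, and then only letters $1$. List these words, for all $j\ge1$, in increasing order, and let $z_\infty$ correspond to $(N,N,\dots)$. Part (ii) follows from (2.11). The common prefix of a listed word with any later word is no longer than its common prefix with the next word. So (2.12) gives (i). □

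**Theorem 2.8.** *Let $d\ge5$, $r=\lfloor(d-1)/2\rfloor$ and $C=\mathbb R^d$. There is an affine contraction $g$ with the following properties.*

(1) *For $T=I$ and $f=g$, there is a nonexpansive $S$ with $\Omega\ne\emptyset$ such that, for all small $\varepsilon$, the curve $(\tilde x_\tau)$ contains at least $\varepsilon^{-\kappa(r)/3}$ points at mutual distances at least $\varepsilon$.*

(2) *Let the parameters satisfy (A1)–(A3), let $x_1\in\mathbb R^d$, and let $f,S$ satisfy $g_\tau=g$. There is a nonexpansive $T$ with a fixed point for which the same lower bound holds for the iterates $(x_n)$.*

*In (2) one may always take $f=S=g$. If $\varrho$ is the coefficient of $g$ and $\tau\ge\varrho/(1-\varrho)$, one may instead take $f=0$ and $S=(1+1/\tau)g$.*

*Proof.* Choose a ladder of rank at most $r$ with $\log N>0.8\,\kappa(r)\log(er/\delta)$. Since $\log(10r/\delta)\le\log10\cdot\log(er/\delta)$, we have

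$$p:=\frac{\log N}{\log(10r/\delta)}>\frac{\kappa(r)}3.$$

Apply Proposition 2.7. Put $F=I-g$, and let $L$ bound all $\|Fz_k\|$ and $\|z_k-z_l\|$. Take positive numbers $a_k$ with

$$a_k\le\frac{b_k}{4L^2},\qquad a_{k+1}\le\frac{a_kb_k}{2L^2}.\tag{2.13}$$

They decrease, because $b_k\le L^2$. Put $a_\infty=0$ and $Wz_k=z_k+a_kFz_k$. For $k<l\le\infty$,

$$\|Wz_l-Wz_k\|^2-\|z_l-z_k\|^2\le-2a_kb_k+2a_{k+1}L^2+4a_k^2L^2\le0 .$$

By Lemma 1.3, $W$ extends to a nonexpansive map of $\mathbb R^d$. It fixes $z_\infty$.

For (1), take $S=W$. Then $z_\infty\in\Omega$ and $\tilde x_{1/a_k}=z_k$.

For (2), put $\varepsilon_j=\theta^{j^2+j}$. Let $K_1$ be the constant of Proposition 2.5 for $q=z_\infty$. It is the same for every $T$ that fixes this point. Choose $n_1<n_2<\cdots$ recursively, so large that $a_k=(1+\tau)\alpha_{n_k}$ satisfies (2.13) and that $K_1n_k^{-\eta}\le\varepsilon_j$ when $z_k$ lies in the $j$th block. Take $T=W$. Then (2.10) gives $c_{n_k}=z_k$, so $\|x_{n_k}-z_k\|\le\varepsilon_j$.

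In both cases we obtain, for every $j$, a set of $N^{j^2}$ points at mutual distances at least $\varepsilon_j$. If $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$ and $j$ is large, then

$$N^{j^2}\ge\varepsilon^{-pj^2/((j+1)(j+2))}\ge\varepsilon^{-\kappa(r)/3}.\qquad\square$$

**Corollary 2.9.** *Let $d\ge5$. Both for the limits of solvable problems and for the iterates under (A1)–(A3),*

$$\tfrac13\,\kappa(\lfloor(d-1)/2\rfloor)\le p_d\le2\,\kappa(d+1).$$

*In particular, (1.4) holds.*

*Proof.* Combine Theorems 2.4, 2.6 and 2.8, and then use Theorem 2.2. □

*Remark 2.10.* Theorems 2.6 and 2.8(2) also hold for the Maingé–Moudafi scheme

$$w_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)\big(\beta_nSw_n+(1-\beta_n)Tw_n\big).$$

The first two recursions in the proof of Proposition 2.5 are unchanged. The residual estimate then follows, with $w_n$ in place of $y_n$, from

$$w_n-w_{n+1}=\alpha_n(I-f)w_n+(1-\alpha_n)\beta_n(I-S)w_n+(1-\alpha_n)(1-\beta_n)(I-T)w_n.$$

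*Remark 2.11.* Under (A1)–(A3), Theorem 2.6 gives a rate of metastability in $\mathbb R^d$ without nested recursion. Given $h:\mathbb N\to\mathbb N$, put $m_0=1$ and $m_{i+1}=m_i+h(m_i)$. For some $i\le K_2\varepsilon^{-2\kappa(d+1)}$, all iterates with indices in $[m_i,m_{i+1}]$ are within $\varepsilon$ of each other.

*Remark 2.12.* Only the exponents in our bounds are independent of $\rho$ and $\tau$; the multiplicative constants are not. Iterates with $\beta_n/\alpha_n\to\infty$ are not covered. The constant $K$ in (2.3) has not been optimized, so our estimate improves on the volume bound only in large dimension. We have not closed the gap between the powers $1/3$ and $1/2$ in (1.4). By Corollary 2.9, doing so amounts to finding the order of growth of $\kappa(r)$.
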